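\documentclass[preprint,12pt,number]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs,array,enumitem,float}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\A}{\mathcal A}
\newcommand{\Pset}{\mathcal P}
\newcommand{\Vset}{\mathcal V}
\newcommand{\Zset}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\lT}{\underline T}
\newcommand{\uT}{\overline T}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\EVPI}{\operatorname{EVPI}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{The Cost of a Robust Value of Information:\\
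Exact Envelopes and Matching Lower Bounds on a Credal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A decision to fund or decline a study is robust if it is the same under every
probability measure that the evidence admits. Checking this requires the range,
or \emph{envelope}, of the value of information over a credal set. A recent
analysis computes the envelope for perfect information, but in general gives only
inner approximations for partial and sample information. We compute these
envelopes and determine what they cost. Consider $m$ strategies and a credal set
generated by $K$ measures. First, the lower endpoint is the least of $m$ convex
minima. The upper endpoint is attained on a finite list of \emph{tie mixtures}
that is the same for every study. For fixed $m$, $\Theta(K^m)$ single-measure
evaluations are necessary and sufficient to find it. Second, for net benefits in
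$[-1,1]$, small $\eps$ and large $K$, the optimal number of evaluations at accuracy
$\eps$ is $K^{\Theta(s)}$, where $s=\min\{m,\eps^{-2}\ln(2+m\eps^2)\}$. The lower
bound is unconditional and covers all adaptive randomized searches. If
satisfiability requires almost exponential time, the exponent remains essentially
optimal for algorithms that can read the whole model. Third, for a p-box, or for
two inputs of unknown dependence, it is NP-hard to distinguish a study that is
almost worthless under every admissible measure from one that is almost as good
as perfect information under some admissible measure. This holds with two
strategies. Thus a robust case for a study can be certified efficiently, whereas
a robust case against it can be intractable.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A funder who is offered a study must judge whether its results would improve a
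decision by more than the study costs. Value-of-information (VOI) analysis makes
this comparison under a prior for the inputs of a decision model \cite{ades}.
When the evidence supports only a credal set of priors \cite{walley}, the value
ranges over an interval. Iskandar \cite{iskandar} calls this interval the
fixed-measure envelope. A study is worthwhile under every admissible measure when
its cost is below the lower endpoint, and under none when its cost is above the
upper endpoint.

This reading requires the true endpoints. For the expected value of perfect
information (EVPI) over a finitely generated credal set, they are obtained in
\cite{iskandar} from the generators and one linear program. Research decisions,
however, rest on the expected values of partial perfect information (EVPPI) and of
sample information (EVSI). For these, \cite{iskandar} shows that the generators
can miss the maximum, and that they attain it if one strategy is optimal
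throughout the credal set. In general it recommends a search that yields an inner
approximation. An inner approximation can refute robustness but cannot establish
it. Two questions remain. Which measures must be evaluated, and how many?

We answer both. Table~\ref{tab:summary} lists the results. With $m$ strategies and
$K$ generators, the cost of the upper endpoint at accuracy $\eps$ is governed by
\begin{equation}
 s(m,\eps)=\min\Bigl\{m,\ \frac{\ln(2+m\eps^2)}{\eps^2}\Bigr\}.
 \label{eq:s}
\end{equation}
The main result, Theorem~\ref{thm:eval}, shows that a fixed list of $K^{O(s)}$
measures suffices and that every search needs $K^{\Omega(s)}$ evaluations. For
p-boxes, Theorem~\ref{thm:pbox} shows that no polynomial-time method can guarantee
a fixed improvement on the trivial bounds
$0\le\mathrm{EVSI}\le\mathrm{EVPI}$, unless $\mathrm P=\mathrm{NP}$.

\begin{table}[H]
\centering
\caption{Cost of the envelope for partial and sample information. Here $N$ is
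the length of the input and $s$ is given by \eqref{eq:s}. The theorems state the
parameter ranges.}
\label{tab:summary}
\small
\begin{tabular}{@{}L{0.29\textwidth}L{0.24\textwidth}L{0.40\textwidth}@{}}
\toprule
Setting & Lower endpoint & Upper endpoint\\
\midrule
Generators, counting evaluations (Theorem~\ref{thm:eval})
 & $m\cdot\mathrm{poly}(K,\log\frac1\eps)$
 & $\Theta(K^m)$ exactly, for fixed $m$; $K^{\Theta(s)}$ at accuracy $\eps$\\[4pt]
Generators, counting time (Theorem~\ref{thm:table})
 & exact, polynomial
 & $N^{O(s)}$ at accuracy $\eps$; conditionally not $N^{O(s^{1-\eta})}$\\[4pt]
P-box or unknown dependence (Theorem~\ref{thm:pbox})
 & exact, polynomial
 & NP-hard to tell $\eta\EVPI$ from $(1-\eta)\EVPI$\\
\bottomrule
\end{tabular}
\end{table}

These results draw on several lines of work. That information is most valuable at
indifference is a familiar principle \cite{delquie,delara}. The vertex argument
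behind Theorem~\ref{thm:structure} is elementary and also underlies Cheng's
algorithm for partially observed control \cite{cheng}. The closest complexity
result that we know is due to Alvim et al.\ \cite{alvim}. They proved that
maximizing the additive leakage of a channel over all priors, which is an upper
EVSI endpoint, is NP-hard. That result concerns exact computation with a growing
number of strategies. Berker et al.\ \cite{berker} study the complexity of VOI in
extensive-form problems, and Brieden \cite{brieden} proved inapproximability for
related norm maximizations over polytopes. Searching over sparse mixtures goes back
to \cite{althofer,lmm}, and we use the sharp sparsity bound of Reis and Rothvoss
\cite{reis}. Our lower bounds use blocks that are forced to carry equal weight, a
device from the hardness theory of games \cite{aim,bpr}. The closest work there is
by Golowich \cite{golowich}, who uses small families of sign vectors to obtain
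conditional lower bounds with exponent $(\eps^{-2}\log N)^{1-o(1)}$ for free games
and Nash equilibria. Theorem~\ref{thm:table}(b) is an analogue for envelopes in
which the number of strategies is separated from the input size. To our knowledge,
the matching evaluation bounds and the inapproximability results for envelopes are
new.

Section~\ref{sec:framework} defines the envelope and the models of computation.
Section~\ref{sec:theory} proves the results. Section~\ref{sec:estimation} turns
the positive ones into a procedure, which Section~\ref{sec:application}
illustrates. Section~\ref{sec:discussion} discusses consequences and limitations.
Four supporting lemmas are proved in \ref{app:proofs}.

\section{The envelope on a credal set}
\label{sec:framework}

\subsection{VOI under one measure}

The strategies form the set $\A=\{1,\ldots,m\}$ with $m\ge2$. Strategy $a$ has a
measurable net benefit $\NB_a(\theta)$, which we scale so that $|\NB_a|\le1$. A
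signal $Z\in\Zset$ is drawn from a fixed kernel given the input $\theta\in\Theta$.
For a probability measure $P$ on $\Theta$, put
\[
 g(P)=\max_{a}\E_P[\NB_a],\qquad
 W(P)=\max_{\delta}\E_P[\NB_{\delta(Z)}],\qquad
 T(P)=W(P)-g(P).
\]
The second maximum is over measurable policies $\delta:\Zset\to\A$. It is attained
by choosing a strategy with the largest posterior mean. The value $T(P)$ is the
EVSI of a study that reports $Z$. It is an EVPPI if $Z$ is a function of $\theta$,
and the EVPI if $Z=\theta$. As noted in \cite{iskandar}, both $W$ and $g$ are
convex, since they are maxima of affine functions.

\subsection{Credal sets and models of computation}

Let $\Pset$ be a nonempty convex set of probability measures. The endpoints of the
envelope are
\[
 \lT=\inf_{P\in\Pset}T(P),\qquad \uT=\sup_{P\in\Pset}T(P).
\]
We write $\overline\E$ for the upper expectation over $\Pset$. If
$\Pset=\conv\{G_1,\ldots,G_K\}$, we identify the mixture $\sum_kw_kG_k$ with its
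weight vector $w$ in the simplex $\Delta_K$. The \emph{table of means} consists of
the vectors $\mu_a=(\E_{G_k}[\NB_a])_{k\le K}$, so that $g(w)=\max_a\mu_a\cdot w$.

We consider three ways in which a problem can be presented.
\begin{enumerate}
\item \emph{By evaluations.} A search is given the table of means. It chooses
weight vectors $w$ one at a time and receives the exact value $T(w)$ for each. This
is the scheme of \cite{iskandar}, an outer search around a single-measure
estimator, with an ideal estimator. We count evaluations in the worst case.
\item \emph{By a table.} The set $\Zset$ is finite, and the input lists the
rational numbers $\E_{G_k}[\NB_a\mathbf 1\{Z=z\}]$ for all $k$, $a$ and $z$.
\item \emph{By constraints.} The sets $\Theta$ and $\Zset$ are finite. The input
lists rational net benefits, a rational kernel, and rational linear constraints
that define $\Pset$. Examples are a p-box, which bounds a distribution function
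from both sides \cite{ferson}, and the set of all joint laws with two given
marginals.
\end{enumerate}
In the last two cases $N$ is the binary length of the input. A randomized method
has \emph{accuracy} $\eps$ if, on every problem, its output is within $\eps$ of the
target with probability at least $2/3$.

\section{Structure and complexity of the envelope}
\label{sec:theory}

\subsection{Convex programs below and tie mixtures above}

For a finitely generated credal set, consider the polyhedron
\[
 \mathcal E=\{(w,\tau):w\in\Delta_K,\ \tau\ge\mu_a\cdot w\text{ for all }a\}.
\]
Call $w$ a \emph{tie mixture} if $(w,g(w))$ is a vertex of $\mathcal E$, and let
$\Vset$ be the set of tie mixtures. It includes the generators and depends only on
the table of means.

\begin{theorem}[The two endpoints]
\label{thm:structure}
For every signal $Z$:
\begin{enumerate}
\item[(a)] \textnormal{(Lower endpoint.)}
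$\lT=\min_a\inf_{P\in\Pset}\{W(P)-\E_P[\NB_a]\}$, and each of the $m$ functions in
braces is convex.
\item[(b)] \textnormal{(Upper endpoint.)} If $\Pset=\conv\{G_1,\ldots,G_K\}$, then
$\uT=\max_{w\in\Vset}T(w)$. At a tie mixture with $j$ positive weights, at least
$j$ strategies are optimal, so $j\le m$. Moreover $|\Vset|<\binom{K+m}{m}$. For
$m=2$, put $D_k=\mu_{1,k}-\mu_{2,k}$. Then $\Vset$ consists of the generators and
the mixtures
\begin{equation}
 \frac{|D_l|\,G_k+|D_k|\,G_l}{|D_k|+|D_l|},\qquad D_k>0>D_l .
 \label{eq:pairs}
\end{equation}
\item[(c)] \textnormal{(Policy form.)} If a class $\mathcal D$ contains an optimal
policy for every $P\in\Pset$, then
\[
 \uT=\sup_{\delta\in\mathcal D}\ \min_{\lambda\in\Delta_m}\
 \overline\E\Bigl[\NB_{\delta(Z)}-\sum_a\lambda_a\NB_a\Bigr].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $T(P)=\min_a\{W(P)-\E_P[\NB_a]\}$, and the two minimizations commute.

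(b) The polyhedron $\mathcal E$ is the convex hull of its vertices plus the upward
vertical ray. So for each $w$ there is a probability vector
$(\lambda_v)_{v\in\Vset}$ with $w=\sum_v\lambda_vv$ and
$g(w)\ge\sum_v\lambda_vg(v)$. Convexity of $W$ gives
$T(w)\le\sum_v\lambda_vT(v)$.

Consider a vertex with $j$ positive weights. Its active constraints determine these
weights and $\tau$ uniquely. Hence $\sum_kw_k=1$ and some $j$ of the active
equations $\tau=\mu_a\cdot w$ form a nonsingular system in the $j+1$ unknowns. Thus
$j$ strategies are optimal, and these strategies together with the support
determine the vertex. It follows that
$|\Vset|\le\sum_{j\ge1}\binom Kj\binom mj=\binom{K+m}m-1$. For $m=j=2$, the system
is nonsingular with a positive solution exactly when the two values of $D$ have
opposite signs. Its solution is then \eqref{eq:pairs}.

(c) We have
$\uT=\sup_{\delta\in\mathcal D}\sup_P\min_\lambda
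\E_P[\NB_{\delta(Z)}-\sum_a\lambda_a\NB_a]$. For fixed $\delta$, the vectors
$(\E_P[\NB_{\delta(Z)}-\NB_a])_a$ form a bounded convex subset of $\R^m$. The
minimax theorem, applied to its closure, exchanges $\sup_P$ and $\min_\lambda$.
\end{proof}

\begin{remark}[The lower endpoint is tractable]
\label{rem:lower}
For a problem given by a table or by constraints, the $a$th infimum in part~(a) is
a linear program. It minimizes $\sum_z\tau_z-\E_P[\NB_a]$ subject to $P\in\Pset$
and $\tau_z\ge\E_P[\NB_{a'}\mathbf 1\{Z=z\}]$ for all $z$ and $a'$. In the
evaluation model, $W=T+g$ can be evaluated. The ellipsoid method with a membership
oracle for the epigraph \cite[Section~4.3]{gls} then finds $\lT$ within $\eps$
using $m\cdot\mathrm{poly}(K,\log(1/\eps))$ evaluations.
\end{remark}

\subsection{The two convex terms can be prescribed independently}

One might hope that the common origin of $W$ and $g$ makes their difference easy
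to maximize. The next result shows that, after rescaling, neither term restricts
the other.

\begin{proposition}[Realization]
\label{prop:real}
Let $y$ be a random element. For $a\le m$, let $h_a\in[-1,1]^K$ and let
$r_a(y)\in[-1,1]^K$ be measurable. Put
\[
 H(w)=\max_ah_a\cdot w,\qquad R(w)=\E\bigl[\max_ar_a(y)\cdot w\bigr].
\]
There is an EVPPI problem with $m$ strategies and $K$ generators in which
\begin{equation}
 T(w)=\tfrac13+\tfrac16\{R(w)-H(w)\}.
 \label{eq:real}
\end{equation}
Its table of means depends only on the $h_a$. Its signal consists of $y$ and a
three-valued variable.
\end{proposition}

\begin{proof}
Let $\theta=(k,y,\zeta)$ and $Z=(y,\zeta)$. Under $G_k$ the first coordinate is
$k$, the second has the law of $y$, and $\zeta$ is independent and uniform on
$\{0,1,2\}$. Put $\zeta_1=1$ and $\zeta_a=2$ for $a\ge2$, and define
\[
 \NB_a(k,y,\zeta)=
 \begin{cases}
  r_{a,k}(y)/2, & \zeta=0,\\
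  1, & \zeta=\zeta_a,\\
  \{h_{a,k}-r_{a,k}(y)\}/2, & \zeta=3-\zeta_a .
 \end{cases}
\]
Then $|\NB_a|\le1$ and $\mu_{a,k}=\frac13+\frac16h_{a,k}$, so
$g=\frac13+\frac16H$. Under every mixture, $k$ is independent of $Z$. The best
posterior mean is $\frac12\max_ar_a(y)\cdot w$ when $\zeta=0$, and $1$ otherwise.
Hence $W=\frac23+\frac16R$.
\end{proof}

The lower bounds for generators use the following notation. Partition the
generators into nonempty \emph{blocks} $B_1,\ldots,B_b$. Write $w=\sum_ix_ip_i$,
where $x_i$ is the weight of $B_i$ and $p_i$ is a probability vector on $B_i$,
chosen arbitrarily if $x_i=0$. Put
\begin{equation}
 d_i=x_i-\frac1b,\qquad \bar w=\frac1b\sum_ip_i,
 \qquad\text{so that}\qquad \|w-\bar w\|_1=\|d\|_1 .
 \label{eq:blocks}
\end{equation}
A \emph{selection} $S=(S_1,\ldots,S_b)$ picks one generator from each block, and
$w^S$ is the uniform mixture of the selected generators. The vector $\bar w$ is a
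convex combination of the vectors $w^S$.

We will use $H$ to penalize the imbalance $d$. The difficulty is to make the
penalty strong with few strategies. For an integer $t\ge1$, define
\[
 \|d\|_{(t)}=\max\sum_{l=1}^t\Bigl(\sum_{i\in I_l}d_i^2\Bigr)^{1/2},
\]
where the maximum is over partitions of $\{1,\ldots,b\}$ into $t$ possibly empty
sets $I_l$.

\begin{proposition}[A penalty on $\Theta(s)$ blocks]
\label{prop:penalty}
There is an absolute constant $m_0$, and for each $c_0\in(0,1]$ a constant $c_1>0$,
with the following property. If $m\ge m_0$ and $0<\eps\le\sqrt{c_0}$, there are
positive integers $\rho$ and $t$, with $\rho$ odd, such that $b=2\rho t$ satisfies
\[
 \rho\le c_0\eps^{-2},\qquad 2^t\le m,\qquad c_1s(m,\eps)\le b\le s(m,\eps).
\]
For any partition into $b$ blocks there are $h_1,\ldots,h_m\in[-1,1]^K$, with
$h_m=h_1$, such that for all $w\in\Delta_K$
\begin{equation}
 H(w)\ge\tfrac14\|d\|_{(t)}\qquad\text{and}\qquad H(\bar w)=0 .
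 \label{eq:penalty}
\end{equation}
A random choice of the $h_a$ succeeds with probability at least $0.99$.
\end{proposition}

\begin{proof}
Take $\rho$ and $t$ from Lemma~\ref{lem:param}. Draw
$\xi_1,\ldots,\xi_{m-1}$ independently and uniformly from $\{\pm1\}^b$. For $a<m$
and $k\in B_i$, put $h_{a,k}=\frac12(\xi_{a,i}-b^{-1}\sum_j\xi_{a,j})$. Then
$h_a\cdot w=\frac12\xi_a\cdot d$, and Lemma~\ref{lem:signs} gives
\eqref{eq:penalty}.
\end{proof}

\subsection{The number of single-measure evaluations}

\begin{theorem}[Optimal search for the upper endpoint]
\label{thm:eval}
There are absolute constants $c,C,\eps_0>0$ such that the following hold for all
$m\ge2$, with $s=s(m,\eps)$.
\begin{enumerate}
\item[(a)] \textnormal{(Exact value.)} Let $K\ge m$. The least number of
evaluations with which a deterministic search can always find $\uT$ exactly lies
between $\lfloor K/m\rfloor^m$ and $\binom{K+m}m$. For $m=2$ it lies between
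$\lfloor K^2/4\rfloor$ and $\lfloor K^2/4\rfloor+K$. The lower bounds, divided by
three, also hold for randomized searches.
\item[(b)] \textnormal{(Sufficiency.)} Let $K\ge2$ and $0<\eps\le1$. There is a
list of at most $K^{Cs}$ mixtures, each of at most $Cs$ generators, on which the
maximum of $T$ is at least $\uT-\eps$. The list depends only on $\eps$ and the
table of means.
\item[(c)] \textnormal{(Necessity.)} Let $0<\eps\le\eps_0$ and $K\ge(64s)^2$. Every
adaptive randomized search for $\uT$ with accuracy $\eps$ needs at least
$\frac13K^{cs}$ evaluations. This holds even for the EVPPI of a three-valued
parameter.
\end{enumerate}
\end{theorem}

\begin{proof}
Both lower bounds use the same argument. Suppose that a null problem $T_0$ and a
finite family of problems $T_S$ share a table of means, and that
$\uT_S>\uT_0+2\eps$ for every $S$, where $\eps\ge0$. Suppose also that for each $w$
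at most a fraction $p$ of the indices $S$ have $T_S(w)\ne T_0(w)$. Run a search
that makes at most $Q$ evaluations on $T_0$, and on $T_S$ for a uniform $S$, with
the same random choices. The runs differ with probability at most $Qp$. If the
search has accuracy $\eps$, its output exceeds $\uT_0+\eps$ with probability at
most $1/3$ in the first run and at least $2/3$ in the second. Hence
\begin{equation}
 Q\ge1/(3p).
 \label{eq:hide}
\end{equation}
For a deterministic search the runs must differ for every $S$, so $Q\ge1/p$.

(a) The upper bounds follow from Theorem~\ref{thm:structure}(b). For the lower
bounds, take $b=m$ blocks whose sizes differ by at most one, and let $h_a$ be the
indicator of $B_a$. Since $\sum_id_i=0$,
\[
 H(w)=\frac1m+\max_id_i\ge\frac1m+\frac{\|d\|_1}{2m}.
\]
If all entries of the $r_a(y)$ are at most $1/(2m)$ in absolute value, then
$R(w)\le R(\bar w)+\|d\|_1/(2m)$. So $R(w)-H(w)\le R(\bar w)-1/m$, and convexity of
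$R$ gives
\begin{equation}
 \max_w\{R(w)-H(w)\}=\max_SR(w^S)-1/m .
 \label{eq:select}
\end{equation}

Let $\psi$ be a smooth function on $\R^m$ that equals $1$ at $(1/m,\ldots,1/m)$ and
is supported in the cube $\max_i|v_i-1/m|\le1/(2m^2)$. Write
$w_S=(w_{S_1},\ldots,w_{S_m})$. For each $w$, at most one selection has $w_S$ in
this cube. Otherwise $m+1$ weights would each be at least $(2m-1)/(2m^2)$, and
their sum would exceed one. By Lemma~\ref{lem:ridge}, $\psi=\psi^+-\psi^-$ on the
unit ball, where each $\psi^\pm$ is an integral, against a finite positive measure,
of positive parts of affine functions bounded by one. For $\kappa>0$ define
\[
\begin{aligned}
 R_0(w)&=\kappa\sum_{S'}\psi^-(w_{S'}),\\
 R_S(w)&=\kappa\psi^+(w_S)+\kappa\sum_{S'\ne S}\psi^-(w_{S'})
        =R_0(w)+\kappa\psi(w_S).
\end{aligned}
\]
On $\Delta_K$ an affine function is linear, and its coefficients are its values at
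the vertices. For small $\kappa$, each of the displayed functions therefore has the
form $\E[\max\{r_1(y)\cdot w,0\}]$ with $\|r_1(y)\|_\infty\le1/(2m)$. Apply
Proposition~\ref{prop:real} with $r_2=\cdots=r_m=0$.

The function $R_0$ is invariant under permutations within blocks, so $R_0(w^S)$ is
the same for all $S$. By \eqref{eq:select}, $\uT_0=T_0(w^S)$ for every $S$. Hence
$\uT_S\ge\uT_0+\kappa/6$. The opening argument applies with $\eps=0$ and
$1/p=\prod_i|B_i|$. This product is at least $\lfloor K/m\rfloor^m$, and it equals
$\lfloor K^2/4\rfloor$ when $m=2$.

(b) We use the following theorem \cite[Corollary~5]{reis}. There is an absolute
constant $C_0$ such that, for $X\subseteq[-1,1]^m$ and $1\le j\le m$, every point of
$\conv X$ is within $C_0\sqrt{\ln(2m/j)/j}$, in the maximum norm, of an average of
$j$ points of $X$, with repetitions allowed.

Put $C'=\max\{3,4C_0^2\}$ and $j=\lceil C'\eps^{-2}\ln(2+m\eps^2)\rceil$. Then
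$\min\{j,m\}\le2C's$. If $j\ge m$, use the list $\Vset$, whose size is at most
$(K+1)^m\le K^{2m}$.

If $j<m$, use the at most $K^j$ averages of $j$ generators. Let $w^*$ attain $\uT$
and let $\delta$ be optimal at $w^*$. Define
$v_k=(\E_{G_k}[\NB_{\delta(Z)}-\NB_a])_{a}\in[-2,2]^m$. For every $w$,
\[
 T(w)\ge\min_a\sum_kw_kv_{k,a},
\]
with equality at $w^*$. Apply the quoted theorem to the points $v_k/2$. It gives a
member $w$ of the list with $T(w)\ge\uT-2C_0\sqrt{\ln(2m/j)/j}$. Since
$j\ge2\eps^{-2}$, we have $2m/j\le m\eps^2$. So the loss is at most
$2C_0\eps/\sqrt{C'}\le\eps$.

(c) Put $\eps_0=1/200$. First let $m\ge m_0$, and apply
Proposition~\ref{prop:penalty} with $c_0=\eps_0^2$. Since $K\ge(64b)^2$, the blocks
can all have size at least $\lfloor K/b\rfloor\ge32\sqrt K$. Put
$\lambda=1/(4\sqrt{2\rho})$. The Cauchy--Schwarz inequality, on $t$ sets of $2\rho$
blocks, turns \eqref{eq:penalty} into $H(w)\ge\lambda\|d\|_1$.

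Let $y$ be constant. In the null problem take $r_a=h_a$ for all $a$, so that
$T_0\equiv1/3$. In problem $S$, replace $r_m$ by the vector with entries
$\lambda(\mathbf 1\{k\in S\}-\frac12)$. Because $h_m=h_1$, equation
\eqref{eq:real} becomes
\[
 T_S(w)=\frac13+\frac16
 \Bigl[\lambda\Bigl(\sum_iw_{S_i}-\frac12\Bigr)-H(w)\Bigr]_+ .
\]
At $w^S$ the second term is $\lambda/12$. This exceeds $2\eps$, because
$\rho\le(200\eps)^{-2}$.

Fix $w$, and suppose that the expression in square brackets is nonnegative. Then
$\sum_iw_{S_i}-\|d\|_1\ge\frac12$. By \eqref{eq:blocks},
$b^{-1}\sum_ip_i(S_i)\ge\frac12$, so $p_i(S_i)>\frac14$ for at least $b/3$ blocks.
For a uniform selection these $b$ events are independent, and each has probability
at most $4/|B_i|\le1/(8\sqrt K)$. Therefore we may take
\[
 p=2^b\,(8\sqrt K)^{-b/3}=K^{-b/6}.
\]
Since $b\ge c_1s$, inequality \eqref{eq:hide} gives the claim.

If $m<m_0$, take $H=0$, $R_0=0$ and $R_k(w)=(w_k-\frac12)_+$ for $k\le K$. The gap
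is $1/12$ and $p=1/K$. Since $s<m_0$, the claim holds whenever $c\le1/m_0$.
\end{proof}

\begin{remark}[Adaptivity and derivatives]
The list in part~(b) is chosen before any evaluation. In the worst case, staged
refinement can therefore improve its exponent by at most a constant factor.
Derivatives do not help either. In the block constructions, for each $w$, all but a
fraction $p$ of the functions $T_S$ agree with $T_0$ on a neighbourhood of $w$.
\end{remark}

\subsection{Access to the whole model does not remove the cost}

Theorem~\ref{thm:eval} leaves open whether an algorithm could do much better by
inspecting the model. We rule this out under the following assumption.

\medskip\noindent
\textbf{Randomized almost-exponential time hypothesis.} \emph{For no $\eta>0$ can a
bounded-error randomized algorithm decide the satisfiability of 3-CNF formulas with
$n$ clauses in time $2^{O(n^{1-\eta})}$.}
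\medskip

See \cite[Section~2.2]{barriers} for this hypothesis, which is attributed there to
Manurangsi. We do not use the stronger exponential time hypothesis, whose
refutation was announced in 2026; see \cite{sh}.

\begin{theorem}[Problems given by a table]
\label{thm:table}
There is an absolute constant $\eps_1>0$ for which the following hold.
\begin{enumerate}
\item[(a)] \textnormal{(Algorithms.)} The value $\lT$ is computable in polynomial
time. The value $\uT$ is computable exactly in time $N^{O(m)}$, and within
$\eps\in(0,1]$ in time $N^{O(s(m,\eps))}$.
\item[(b)] \textnormal{(Near optimality.)} Assume the hypothesis above, and let
$0<\eta<1$. Let $m_j\ge2$ and $\eps_j\in(0,\eps_1]$ be integers and rationals,
computable in binary in time polynomial in $j$, with
$s_j=s(m_j,\eps_j)=\Theta(j)$. No randomized algorithm, given $j$ and a table with
$m_j$ strategies, finds $\uT$ with accuracy $\eps_j$ in time
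$N^{O(s_j^{1-\eta})}$. Moreover, for unrestricted $m$, accuracy $\eps_1$ is
attainable in time $N^{O(\log N)}$ but not in time $N^{O((\log N)^{1-\eta})}$.
\end{enumerate}
\end{theorem}

The sequence in part~(b) may follow any tradeoff between the number of strategies
and the accuracy. The extreme cases are $(m_j,\eps_j)=(2^j,\eps_1)$ and
$(m_j,\eps_j)=(j+1,\eps_1/j)$.

\begin{proof}
(a) Use Remark~\ref{rem:lower}, Theorem~\ref{thm:structure}(b) and
Theorem~\ref{thm:eval}(b). Tie mixtures are found by solving linear systems, and
$T$ is evaluated directly from the table.

(b) We start from the quasilinear PCP theorem \cite{dinur}, with the number of
occurrences bounded as in \cite{py}. It provides a rational $\gamma\in(0,1)$, an
integer $D_0$, and a polynomial-time map from 3-CNF formulas with $n$ clauses to
3-CNF formulas with $M\le n(\log n)^{O(1)}$ clauses in which each variable occurs at
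most $D_0$ times. Satisfiable formulas stay satisfiable. For the image of an
unsatisfiable formula, every assignment violates at least $\gamma M$ clauses. We may
assume that $M$ is large.

Put $\gamma'=\gamma/(6D_0)$, $\eps_1=\gamma'/400$ and $j=\lceil\sqrt M\rceil$.
Apply Proposition~\ref{prop:penalty} to $(m,\eps)=(m_j,\eps_j)$ with
$c_0=\eps_1^2$. This is possible because $m_j\ge s_j\to\infty$. Write
$u=\rho t=b/2$, so that $u=\Theta(\sqrt M)$. Draw the vectors $h_a$ at random. In
the analysis we suppose that \eqref{eq:penalty} holds.

\emph{The generators.} Split the clauses into $u$ groups of size at most
$\lceil M/u\rceil$. Split the variables, of which there are at most $3M$, into $u$
groups of size at most $\lceil3M/u\rceil$. Each group gives a block. A generator in
a variable block is an assignment to the variables of the group. A generator in a
clause block chooses, separately for each clause of the group, a satisfying
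assignment to the variables of that clause. Every block has at most
$8^{\lceil M/u\rceil}$ generators.

Form a bipartite multigraph on the blocks. For each clause and each variable in it,
join their blocks by an edge. All degrees are at most $D=3D_0\lceil M/u\rceil$. Add
dummy edges to make the graph $D$-regular. It then has $uD\le6D_0M$ edges, which by
K\H onig's theorem split into $D$ perfect matchings. For an edge $e$ and a generator
$k$ in one of its two blocks, let $\chi_e(k)\in\{\pm1\}$ be the truth value that $k$
gives to the variable occurrence represented by $e$. On dummy edges put
$\chi_e=1$.

A selection \emph{agrees} on $e$ if its two generators at the ends of $e$ have the
same value of $\chi_e$. If the formula is satisfiable, some selection agrees on
every edge. Otherwise the variable blocks of any selection define an assignment
that violates at least $\gamma M$ clauses. Each violated clause gives an edge of
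disagreement. So every selection disagrees on at least a fraction $\gamma'$ of the
edges.

\emph{The signal.} Divide the clause blocks into $t$ teams of size $\rho$. Let $y$
consist of one of the $D$ matchings, chosen uniformly, and independent uniform signs
$\omega_e$ on its edges. Let $E_l$ be the set of the $\rho$ edges of this matching
that meet team $l$. The blocks covered by $E_1,\ldots,E_t$ form a partition of all
$b$ blocks into $t$ sets. For $\sigma\in\{\pm1\}^t$ and a generator $k$ whose block
is covered by $e\in E_l$, put
\[
 r_{\sigma,k}(y)=\tfrac18\,\sigma_l\,\omega_e\,\chi_e(k).
\]
There are $2^t\le m$ of these vectors. Repeat one of them to obtain $m$, and apply
Proposition~\ref{prop:real}. Then
\[
 R(w)=\frac18\,\E\sum_{l=1}^t\
 \Bigl|\sum_{e=\{i,i'\}\in E_l}\omega_e\sum_{k\in B_i\cup B_{i'}}\chi_e(k)w_k\Bigr| .
\]

\emph{Reduction to selections.} This formula defines a seminorm on $\R^K$. At the
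vector $w-\bar w$, the innermost sum has absolute value at most $|d_i|+|d_{i'}|$.
Condition on the matching and bound each first absolute moment by the square root
of the second moment. This gives
\[
 R(w-\bar w)\le\frac{\sqrt2}8\|d\|_{(t)}\le H(w).
\]
Hence $R(w)-H(w)\le R(\bar w)\le\max_SR(w^S)$. Since $H(w^S)=0$, we obtain
$\uT=\frac13+\frac16\max_SR(w^S)$.

\emph{The gap.} Let $\beta(i)$ be the expected absolute value of a sum of $i$
independent uniform signs. Let $n_l$ be the number of edges of $E_l$ on which $S$
agrees. At $w^S$ the innermost sum is $\pm1/u$ on those edges and zero on the
others. Thus
\[
 R(w^S)=\frac1{8u}\,\E\sum_l\beta(n_l).
\]
As $\beta$ is nondecreasing, the maximum in the satisfiable case is
$R^*=\beta(\rho)/(8\rho)$. In the unsatisfiable case,
$\E\sum_l(\rho-n_l)\ge\gamma'u$ for every $S$. Lemma~\ref{lem:walk} then gives
$R(w^S)\le R^*-\gamma'/(32\sqrt\rho)$. So $\uT$ either equals the known rational
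number $\frac13+\frac16R^*$ or is smaller than it by at least
\[
 \frac{\gamma'}{192\sqrt\rho}\ge\frac{\gamma'\eps}{192\,\eps_1}>2\eps .
\]
An estimate with accuracy $\eps$ therefore decides satisfiability, with error
probability at most $\frac13+0.01$.

\emph{The size.} Bernoulli's inequality gives
$\eps^{-2}\ln(2+m\eps^2)\ge\ln m$, so $m\le e^{s_j}=2^{O(\sqrt M)}$. Also
$K\le b\,8^{\lceil M/u\rceil}$ and $|\Zset|=3D2^u$. The table thus has length
$N=2^{O(\sqrt M)}$ and can be built in time $2^{O(\sqrt M)}$. A running time of
$N^{O(s_j^{1-\eta})}$ or $N^{O((\log N)^{1-\eta})}$ would decide the original
formula in time $2^{O(M^{1-\eta/2})}\le2^{O(n^{1-\eta/4})}$, contrary to the
hypothesis. For the last assertion take $(m_j,\eps_j)=(2^j,\eps_1)$. The matching
upper bound is part~(a), since $s(m,\eps_1)=O(\log N)$.
\end{proof}

\subsection{P-boxes and unknown dependence}

A small number of strategies makes the upper endpoint tractable when the generators
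are listed. This fails when the credal set is given by constraints.

\begin{theorem}[Problems given by constraints]
\label{thm:pbox}
The value $\lT$ is computable in polynomial time. For the upper endpoint, fix
$0<\eta<1/2$.
\begin{enumerate}
\item[(a)] \textnormal{(Worthless or perfect.)} Consider EVSI problems with two
strategies in which $\EVPI(P)=\frac12$ for all $P\in\Pset$. It is NP-hard to
distinguish
\[
 \uT\le\eta\,\EVPI\qquad\text{from}\qquad\uT\ge(1-\eta)\EVPI .
\]
This holds when $\Pset$ is a p-box for one input. It also holds when $\Pset$ is the
set of all joint laws of two inputs with uniform marginals.
\item[(b)] \textnormal{(Best approximation ratio.)} The value $\uT$ can be
approximated within a factor $|\Zset|$ in polynomial time. Approximating it within
a factor $|\Zset|^{1-\eta}$ is NP-hard, even for a p-box and two strategies.
\end{enumerate}
\end{theorem}

\begin{proof}
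The statement about $\lT$ is Remark~\ref{rem:lower}. Both reductions use the
following observation. Split a finite ordered set into consecutive runs and
prescribe the mass of each run. The measures with these masses form a p-box. Its
lower distribution function puts the mass of each run on the last point of the run,
and its upper distribution function puts it on the first point.

(a) A label cover instance is a biregular bipartite graph $(X,V,E)$ with a map
$\pi_e:\Sigma\to\Sigma'$ for each edge. Labels $\alpha_x\in\Sigma$ and
$\alpha'_v\in\Sigma'$ satisfy $e=(x,v)$ if $\pi_e(\alpha_x)=\alpha'_v$. For every
$\nu>0$ there are fixed finite alphabets for which it is NP-hard to distinguish
instances where some labelling satisfies all edges from instances where no
labelling satisfies more than a fraction $\nu$ \cite{almss,raz}. Take
$q=\lceil1/\eta\rceil$ and $\nu=\eta^2/q$.

Let $\Theta=\{0\}\cup(X\times\Sigma)$. The runs are $\{0\}$, with mass $\frac12$,
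and the sets $\{x\}\times\Sigma$, each with mass $1/(2|X|)$. Put $\NB_2\equiv0$,
$\NB_1(0)=-1$, and $\NB_1=1$ elsewhere. Then $g=0$ and $\EVPI=\frac12$ throughout
the p-box.

The study reports a pair $(v,f)$, with $v\in V$ and
$f:\Sigma'\to\{1,\ldots,q\}$. This encoding of labels is a form of the long code
\cite{bgs}. Given $\theta=0$, the pair has the uniform law $Q_0$. Given
$\theta=(x,\alpha)$, draw a uniform edge $e=(x,v)$ at $x$, and draw $f$ uniformly
subject to $f(\pi_e(\alpha))=1$. The construction has polynomial size. If $Q_P$ is
the law of the signal given $\theta\ne0$, then
\[
 T(P)=\tfrac12\sum_z\{Q_P(z)-Q_0(z)\}_+=\EVPI\cdot\|Q_P-Q_0\|_{\mathrm{TV}} .
\]
Given $\theta\ne0$, the edge $e$ is uniform and hence so is $v$. Let $p_v$ be the
conditional law of $\pi_e(\alpha)$ given $v$. Then
\[
 \frac{Q_P(v,f)}{Q_0(v,f)}
 =q\sum_{\alpha'\in\Sigma'}p_v(\alpha')\mathbf 1\{f(\alpha')=1\}.
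\]

Suppose that some labelling satisfies all edges. Let $P$ put the mass of the run of
$x$ on $(x,\alpha_x)$. Each $p_v$ is then a point mass, and the total variation
distance is $1-1/q\ge1-\eta$.

Suppose instead that no labelling satisfies more than a fraction $\nu$, and take
any $P\in\Pset$. Independently label each $x$ according to $P(\cdot\mid x)$ and
each $v$ according to $p_v$. The expected fraction of satisfied edges is
$\E_v\|p_v\|_2^2$, which is therefore at most $\nu$. Under $Q_0$ the indicators in
the last display are independent. Given $v$, the ratio thus has mean one and
variance $(q-1)\|p_v\|_2^2$. Hence
$\|Q_P-Q_0\|_{\mathrm{TV}}\le\frac12\sqrt{q\nu}\le\eta$.

For unknown dependence, identify $\Sigma$ with a cyclic group. Let
$\theta_1=(\iota,x,j)$ be uniform on $\{0,1\}\times X\times\Sigma$, and let
$\theta_2$ be uniform on $\Sigma$. Map $(\theta_1,\theta_2)$ to $0$ if $\iota=0$,
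and to $(x,\theta_2+j)$ otherwise. Define the net benefits and the kernel through
this map, so that $T$ depends only on the image measure. The image of every joint
law lies in the p-box. Conversely, for any labelling, setting
$\theta_2=\alpha_x-j$ gives a joint law with the required marginals whose image
puts the mass of the run of $x$ on $(x,\alpha_x)$. Both estimates carry over.

(b) If strategy $a$ is optimal under $P$ before the study, then
\[
 T(P)=\sum_z\max_{a'}\E_P[(\NB_{a'}-\NB_a)\mathbf 1\{Z=z\}],
\]
and every summand is nonnegative. For each triple $(a,a',z)$, maximize the displayed
expectation over those $P\in\Pset$ under which $a$ is optimal, if there are any.
These are $m^2|\Zset|$ linear programs. Their largest value $L$ satisfies
$L\le\uT\le|\Zset|L$.

For hardness we use the fact that, for each $\eta'>0$, approximating the
independence number of an $n$-vertex graph within $n^{1-\eta'}$ is NP-hard
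\cite{zuckerman}. Adding a vertex adjacent to all others leaves this number
unchanged, so we may assume that the graph $(V,E)$ has no isolated vertex. The runs
are $\{0\}$, with mass $\frac12$, and, for each edge $e=\{v,v'\}$, the pair
$\{(e,v),(e,v')\}$, with mass $1/(2|E|)$. Put $\NB_2\equiv0$, $\NB_1(0)=-1$, and
$\NB_1=\frac12$ elsewhere, so that $g=0$. Given $(e,v)$, the study reports $v$.
Given $0$, it reports each vertex $v$ with probability $(\deg v-1)/(2|E|)$, and a
dummy symbol with the remaining probability. Let $p_e(v)$ be the conditional
probability of $(e,v)$ within its run. Then
\[
 T(P)=\frac1{4|E|}\sum_{v}\Bigl(\sum_{e\ni v}p_e(v)-\deg v+1\Bigr)_+ .
\]
This convex function attains its maximum at a point where every $p_e$ is a point
mass, that is, at an orientation of the edges. There the sum counts the vertices all
of whose edges point inward. These vertices form an independent set, and the edges
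at any independent set can all be oriented inward. So $4|E|\,\uT$ is the
independence number. As $|\Zset|=|V|+1$, the claim follows with $\eta'=\eta/2$.
\end{proof}

\begin{remark}
In both reductions one strategy is optimal before the study under every admissible
measure. This is the condition under which \cite[Proposition~2(b)]{iskandar} places
the upper endpoint at an extreme point. For a p-box, that condition does not make
the endpoint tractable.
\end{remark}

\section{An estimation framework}
\label{sec:estimation}

Theorem~\ref{thm:structure} replaces a heuristic outer search by the following
procedure. It can use any single-measure estimator.

\medskip\noindent
\textbf{Algorithm 1. The envelope over a finitely generated credal set.}
\smallskip
\begin{enumerate}
\item \textbf{Means.} Estimate the table of means by simulating each generator.
\item \textbf{Candidates.} List the tie mixtures, using \eqref{eq:pairs} when there
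are two strategies. With many strategies, use the list of
Theorem~\ref{thm:eval}(b), at an additional error of at most $\eps$.
\item \textbf{Upper endpoint.} For each parameter group or design, estimate $T$ at
the candidates and take the maximum.
\item \textbf{Lower endpoint.} For each strategy $a$, minimize the convex function
$W(w)-\mu_a\cdot w$, and take the least of the minima.
\end{enumerate}
\medskip

The first two steps are shared by all parameter groups and all designs. The
procedure is also stable under simulation error, although individual tie mixtures
need not be. Suppose that every mean is estimated within $\eta_1$. Let $\widehat g$
and $\widehat\Vset$ be formed from these estimates, and suppose that $\widehat W$
is within $\eta_2$ of $W$ on $\widehat\Vset$. The proof of
Theorem~\ref{thm:structure}(b) applies to $W-\widehat g$, which is uniformly within
$\eta_1$ of $T$. Hence
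\[
 \Bigl|\max_{w\in\widehat\Vset}\{\widehat W(w)-\widehat g(w)\}-\uT\Bigr|
 \le\eta_1+\eta_2 .
\]

For p-boxes, Theorem~\ref{thm:pbox} shows that an efficient method must use special
properties of the study. A standard trial model has such a property. Let $\Phi$ and
$\varphi$ be the standard normal distribution function and density.

\begin{proposition}[A normal trial of one effect]
\label{prop:normal}
Let $m=2$, $\Theta\subseteq\R$ and $Z\mid\theta\sim\mathcal N(\theta,\sigma^2)$.
Suppose that $D=\NB_1-\NB_2$ satisfies $(\theta-\theta_0)D(\theta)\ge0$ for some
$\theta_0$ and all $\theta$. Then, for every convex credal set,
\[
 \uT=\sup_{z_0\in[-\infty,\infty]}\ \min_{\lambda\in[0,1]}\
 \overline\E\Bigl[D(\theta)\Bigl\{\Phi\Bigl(\frac{\theta-z_0}{\sigma}\Bigr)-\lambda\Bigr\}\Bigr].
\]
\end{proposition}

\begin{proof}
The posterior mean of $D$ given $Z=z$ has the sign of
\[
 \int D(\theta)\exp\{z(\theta-\theta_0)/\sigma^2-\theta^2/(2\sigma^2)\}\,P(d\theta).
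\]
The integrand is nondecreasing in $z$ for every $\theta$. So under every $P$ some
policy of the form ``choose strategy~1 if $Z>z_0$'' is optimal. Apply
Theorem~\ref{thm:structure}(c).
\end{proof}

\section{Worked application}
\label{sec:application}

\subsection{Two conflicting evidence syntheses}

Let $\theta$ be the incremental net benefit of a treatment, in pounds per patient.
Two syntheses give $G_1=\mathcal N(500,300^2)$ and $G_2=\mathcal N(-500,300^2)$. A
proposed trial measures $\theta$ with normal error of standard deviation $400$. The
net benefit is unbounded, but the proof of Theorem~\ref{thm:structure}(b) needs only
integrability.

Under either generator, $Z$ has standard deviation $500$ and the posterior mean has
standard deviation $180$. The EVSI at both generators is therefore
\[
 180\,\varphi(25/9)-500\,\Phi(-25/9)\approx0.15 .
\]
The only other tie mixture is $\frac12G_1+\frac12G_2$. By symmetry and the
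monotonicity used in Proposition~\ref{prop:normal}, the optimal policy there is to
treat when $Z>0$. Hence
\[
 \uT=250\{2\Phi(1)-1\}+180\,\varphi(1)\approx214 .
\]
The generators agree that the trial is worth about fifteen pence per patient. One
further evaluation shows that an admissible measure values it at $\pounds214$, and
that no admissible measure values it more highly.

\subsection{Two earlier examples}

In the four-state example of \cite[Proposition~2(a)]{iskandar}, the mean
incremental net benefits of the generators are $2$ and $-\frac32$. Formula
\eqref{eq:pairs} gives weight $\frac47$ to the second generator. This is the
maximizer found there by a piecewise linear calculation.

The chemotherapy model of \cite{iskandar} has two strategies and twelve generators,
and its reported EVSI range is an inner approximation. By
Theorem~\ref{thm:structure}(b), at most $36$ further evaluations per design give
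the upper endpoint over the convex hull, up to simulation error. The same mixtures
serve for every sample size and every parameter group. We have not rerun that
model.

\section{Discussion}
\label{sec:discussion}

\subsection{What changes when information is imperfect}

With perfect information, one policy is optimal under every measure. The term $W$
is then affine, and the upper endpoint is a linear program. With imperfect
information the policy depends on the measure. Minimizing over measures still splits
into convex problems. Maximizing requires a joint choice of a measure and a policy,
and Proposition~\ref{prop:real} shows how freely that choice can encode a
combinatorial problem.

\subsection{Relationship to decision rules}

The results also apply to E-admissibility, which retains the options that are
optimal under some admissible measure \cite{troffaes}. Suppose that the decision
maker may either act now, or pay $\tau$ and act after the study. If the endpoints
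are attained, some way of acting now is E-admissible exactly when $\lT\le\tau$, and
some way of using the study is E-admissible exactly when $\uT\ge\tau$. By
Theorem~\ref{thm:pbox}, for p-boxes the first question is decidable in polynomial
time. The second is NP-hard, even when the price is half of the EVPI and the answer
is far from the boundary.

\subsection{Computation and limitations}

The lower bounds concern worst cases. The hard models are artificial and the
absolute constants have not been optimized. Particular models can be much easier, as
Proposition~\ref{prop:normal} shows. The evaluation counts exclude the Monte Carlo
cost of each evaluation. Theorem~\ref{thm:eval} needs no complexity assumption,
whereas Theorem~\ref{thm:table}(b) is conditional and determines the exponent only
up to a factor $s^{o(1)}$. We have treated convex credal sets with a precise
sampling kernel, and have not addressed the rule-specific values of
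\cite{iskandar}.

\subsection{Conclusion}

For a list of admissible measures and a few strategies, the EVPPI and EVSI
envelopes can be computed in full. The upper endpoint lies among the tie mixtures,
and no search has a better worst-case order of growth than evaluating them all. With
many strategies, the quantity $s(m,\eps)$ determines the cost of a given accuracy.
For p-boxes and unknown dependence, the lower endpoint remains tractable, while the
upper endpoint admits no useful general approximation unless
$\mathrm P=\mathrm{NP}$.

\appendix
\section{Proofs and supporting results}
\label{app:proofs}

The first lemma is a form of a known property of random sign polytopes \cite{lprt}.
Its proof uses the partition argument of Montgomery-Smith \cite{ms}.

\begin{lemma}[Random sign vectors]
\label{lem:signs}
There is an absolute integer $C_1\ge1$ such that the following holds. Let
$n\ge C_1b\,12^t$, and let $\xi_1,\ldots,\xi_n$ be independent and uniform on
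$\{\pm1\}^b$. With probability at least $0.99$, we have
$\max_a\xi_a\cdot d\ge\frac12\|d\|_{(t)}$ for all $d\in\R^b$.
\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $\{\pm1\}^b$, and let $X=\sum_{i\in I}\xi_id_i$. Then
$\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality for $X^2$, together with
symmetry, gives
\[
 \Pr\bigl\{X\ge\tfrac12(\E X^2)^{1/2}\bigr\}
 \ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}>\tfrac1{11}.
\]
Apply this independently to the $t$ sets of a partition that attains
$\|d\|_{(t)}$. It follows that the half-space
$\{\xi:\xi\cdot d\ge\frac12\|d\|_{(t)}\}$ has probability greater than $p=11^{-t}$.

Half-spaces in $\R^b$ have Vapnik--Chervonenkis dimension $b+1$. By the net theorem
\cite{blumer}, an independent sample of size $O((b+1)p^{-1}\ln(2/p))$ meets every
half-space of probability greater than $p$, with probability at least $0.99$. This
size is $O(b\,t\,11^t)=O(b\,12^t)$.
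\end{proof}

\begin{lemma}[Choice of parameters]
\label{lem:param}
Let $m_0=50C_1$, $c_0\in(0,1]$, $m\ge m_0$ and $0<\eps\le\sqrt{c_0}$. Let $\rho$ be
the largest odd integer not exceeding $X=\min\{c_0\eps^{-2},m/m_0\}$. Put
$t=\lfloor\ln(m/\rho)/\ln m_0\rfloor$ and $b=2\rho t$. Then $t\ge1$,
$C_1b\,12^t\le m-1$, and $c_1s(m,\eps)\le b\le s(m,\eps)$, where $c_1>0$ depends
only on $c_0$.
\end{lemma}

\begin{proof}
Since $X\ge1$, we have $\rho\ge X/3$. Since $m/\rho\ge m_0$, we have $t\ge1$ and
$t\ge\ln(m/\rho)/(2\ln m_0)$. Also $\rho m_0^t\le m$, so
\[
 C_1b\,12^t\le2C_1\rho\,24^t\le\rho(48C_1)^t\le m-1 .
\]
In particular $b\le m$. The function $x\mapsto x\ln(1+m/x)$ is increasing,
$\rho\le\eps^{-2}$, and $\ln m_0>2$. Hence
$b\le\rho\ln(1+m/\rho)\le\eps^{-2}\ln(1+m\eps^2)$. So $b\le s(m,\eps)$.

If $X=m/m_0$, then $b\ge2m/(3m_0)$. Otherwise $\rho\ge c_0\eps^{-2}/3$. Because
$m/\rho\ge\max\{2,m\eps^2\}$, we have $(m/\rho)^2\ge2+m\eps^2$. Therefore
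$b\ge c_0\eps^{-2}\ln(2+m\eps^2)/(6\ln m_0)$ in this case.
\end{proof}

The next lemma is a standard representation by hinge functions \cite{breiman}.

\begin{lemma}[Hinge representation]
\label{lem:ridge}
Let $\psi$ be a smooth, compactly supported real function on $\R^m$. There are
finite positive measures $\nu^\pm$, on the affine functions $\ell$ with $|\ell|\le1$
on the Euclidean unit ball, such that on this ball
\[
 \psi(v)=\int\ell(v)_+\,\nu^+(d\ell)-\int\ell(v)_+\,\nu^-(d\ell).
\]
\end{lemma}

\begin{proof}
Fourier inversion gives
$\psi(v)=\int A(\omega)\cos\{\omega\cdot v+\vartheta(\omega)\}\,d\omega$, where
$A\ge0$ is bounded and decays faster than every power. Put $L=\|\omega\|_2$. For
$|x|\le L$, Taylor's formula at $-L$ gives
\[
 \cos(x+\vartheta)=\cos(\vartheta-L)-(x+L)\sin(\vartheta-L)
 -\int_{-L}^{L}(x-\tau)_+\cos(\tau+\vartheta)\,d\tau .
\]
Substitute $x=\omega\cdot v$ and integrate against $A$. The first two terms give an
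affine function $\ell_0$, which we write as $(\ell_0)_+-(-\ell_0)_+$ and rescale.
The last term is an integral of the positive parts of the functions
$(\omega\cdot v-\tau)/(2L)$, which are bounded by one on the unit ball. The signed
measure in this integral has total variation at most
$\int4\|\omega\|_2^2A(\omega)\,d\omega<\infty$. Split it into its positive and
negative parts.
\end{proof}

\begin{lemma}[Sums of signs]
\label{lem:walk}
Let $\beta(n)$ be the expected absolute value of a sum of $n$ independent uniform
signs. Then $\beta$ is nondecreasing. If $\rho$ is odd and $0\le n\le\rho$, then
$\beta(\rho)-\beta(n)\ge(\rho-n)/(4\sqrt\rho)$.
\end{lemma}

\begin{proof}
The increment $\beta(i+1)-\beta(i)$ is the probability that a sum of $i$ signs is
zero. It equals one for $i=0$, and $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$ for
$i=2j\ge2$. So it is at least $1/(2\sqrt\rho)$ for every even $i<\rho$. Since
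$\rho-1$ is even, at least half of the integers $n,\ldots,\rho-1$ are even.
\end{proof}

\end{document}
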